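\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,bm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rc}{\mathscr{R}}
\newcommand{\eom}{\mathscr{G}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sV}{\mathscr{V}}
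\newcommand{\Vo}{\mathscr{V}_{\circ}}
\newcommand{\Sob}{\mathscr{W}}
\newcommand{\Dom}{\mathfrak{D}}
\newcommand{\Sp}{\mathfrak{S}}
\newcommand{\sorder}{\mathfrak{o}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\jb}[1]{\langle#1\rangle}
\newcommand{\df}{:=}

\begin{document}

\title[Spurious solutions of the ergodic HJB equation]
{Spurious solutions of the ergodic HJB equation\\
for diffusions with compound Poisson jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of constants for which the ergodic
Hamilton--Jacobi--Bellman (HJB) equation of a controlled diffusion with
compound Poisson jumps has a solution.
We work under the structural and stabilizability hypotheses of Arapostathis,
Pang and Zheng, with a bounded, Lipschitz, uniformly elliptic diffusion matrix,
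and we restrict only the negative part of the solution.

For a class of light tailed L\'evy measures, this set is the half-line that
starts at the optimal value.
For a class of heavy tailed ones it is a compact interval, provided that some
feedback is linearly dissipative and has polynomial cost, of an order for which
the jumps have a moment.
The right endpoint is then the limit of the values of the spatially truncated
problems.
A L\'evy density on $\Rd$ which is comparable at infinity to
$\abs{z}^{-p}\exp(-\lambda\abs{z}^{\gamma})$ is in the second class if
$\gamma<1$, or if $\gamma=1$ and $p>\frac{d-1}{2}$, and is in the first class
otherwise.
The interval can have positive length.
If every action is dissipative with such a cost, then in the heavy tailed case
the solution is unique up to an additive constant, with no growth condition.
Lastly, for the `V' queueing network, whose jumps are one-sided, we obtain the
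half-line regardless of the shape of the tail.
\end{abstract}

\subjclass[2020]{Primary: 93E20, 60J76, 35B53. Secondary: 35F21, 35R09, 60K25.}
\keywords{controlled jump diffusions, ergodic control, HJB equation, uniqueness,
Phragm\'en--Lindel\"of principle, spatial truncation}

\maketitle

\section{Introduction}

The ergodic HJB equation
$\min_u[\Ag_uV+\rc(\cdot,u)]=\varrho$
has two unknowns, the function $V$ and the constant $\varrho$.
For diffusions with compound Poisson jumps, it was solved in \cite{ACPZ} for
near-monotone costs, and by Arapostathis, Pang and Zheng \cite{APZ} under a
structural hypothesis which comes from queueing networks \cite{ABP}.
The uniqueness statement in \cite[Theorem~5.2]{APZ} has two side conditions.
The negative part of $V$ must be small compared with a Lyapunov function, and
$\varrho$ must not exceed the optimal value $\varrho_*$.
The second condition involves the very number that one wants to compute.
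Without jumps it cannot be dropped: there are \emph{spurious} solutions, bounded
from below, with $\varrho>\varrho_*$.
See \cite[Section~3.8.1]{ABG}, and the discussion of this circularity in
\cite{A13}.

In this paper we ask whether the jumps can remove the spurious solutions.
Let $\Sp$ be the set of those $\varrho$ for which there is a solution that meets
the first side condition.
Throughout, the diffusion matrix is bounded, Lipschitz and uniformly elliptic,
and we use the two hypotheses of \cite{APZ} (Assumptions~\ref{A1} and~\ref{A2}).
We determine $\Sp$ for two classes of L\'evy measures, called \emph{light} and
\emph{heavy tailed} in Definition~\ref{Dtail}.
These measures are arbitrary inside a ball, and outside it they have a density
comparable to a radial function.

For light tails we show that $\Sp=[\varrho_*,\infty)$ (Theorem~\ref{Tlight}).
For heavy tails we assume that one feedback is linearly dissipative and has
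polynomial cost, of an order for which the jumps have a moment
(Assumption~\ref{A3}).
Then $\Sp=[\varrho_*,\hat\varrho]$ (Theorem~\ref{Theavy}).
Here $\hat\varrho$ is the limit of the optimal values obtained by freezing this
feedback outside a large ball, which is the approximation studied in
\cite[Section~7]{APZ}.
So, for heavy tails, the HJB equation determines the optimal value exactly when
spatial truncation converges to it.
This holds under a growth condition of the type met in queueing networks, and it
fails in Example~\ref{Exgap}.
If all actions are dissipative with such a cost, both side conditions can be
removed (Corollary~\ref{Cuniq}).

The boundary between the two regimes is sharp.
A density comparable at infinity to $\abs{z}^{-p}\E^{-\lambda\abs{z}^\gamma}$,
with $\lambda,\gamma>0$, is heavy tailed if
\begin{equation}\label{Ethr}
\gamma<1\,,\qquad\text{or}\qquad \gamma=1\ \text{ and }\ p>\tfrac{d-1}{2}\,,
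\end{equation}
and is light tailed otherwise.
In particular, the existence of exponential moments does not decide the matter.
The exponent has a simple interpretation.
Under a drift of linear size, the state stays near a distant point $x$ for a
time of order $1/\abs{x}$.
If $j$ is the jump density, then
\begin{equation}\label{Eratio}
\frac{1}{j(y)}\int_{\abs{x}\ge1}\frac{j(x)\,j(y-x)}{\abs{x}}\,\D x
\end{equation}
compares reaching $y$ in two jumps with reaching it in one, and \eqref{Ethr} is
the range in which two jumps do not dominate.
Without the factor $1/\abs{x}$, boundedness of \eqref{Eratio} is the convolution
condition of Kaleta and Sztonyk \cite{KS}, whose threshold is
$p>\frac{d+1}{2}$.

Heavy jumps in a single direction do not suffice.
For the `V' network with service interruptions of \cite{APZ}, we show that
$\Sp=[\varrho_*,\infty)$ for every law of the interruptions under which the
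hypotheses of \cite{APZ} hold with a static priority rule (Theorem~\ref{TV}).
Apart from this model, we do not treat L\'evy measures without a radial profile.

The uniqueness results for the ergodic constant that we know of either prescribe
the growth of the solution or use a superlinear Hamiltonian.
Results of the first kind are in \cite{BC} for local equations, and in
\cite{Ng} for nonlocal equations with an Ornstein--Uhlenbeck drift.
For nonlocal equations with superlinear Hamiltonians, see \cite{BrCh,BT}.
It is well understood that the tail of a kernel limits the growth of the
functions on which the operator acts \cite[Section~1.1]{BrCh}, and for
translation invariant operators this yields Liouville theorems \cite{FW,GK}.
It is also known that a limit of harmonic functions can lose mass through a
nonlocal term \cite{BKK}.
Our main tool is a Phragm\'en--Lindel\"of principle (Theorem~\ref{TPL}) for heavy
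tails and a measurable dissipative drift, in which convergence of the nonlocal
term is the only restriction on growth.
We combine it with a construction of solutions by penalties that escape to
infinity.
The idea of comparing a solution with the truncated problems appears in
\cite{A13} and \cite[Section~7]{APZ}.

\subsection{Organization of the paper}
Section~\ref{S2} describes the model and recalls what we use from \cite{APZ}.
Section~\ref{S3} gives examples.
The maximum principle is proved in Section~\ref{S4}.
In Section~\ref{S5} we construct spurious solutions and settle the light tailed
case.
Heavy tails are treated in Section~\ref{S6}, and the `V' network in
Section~\ref{S7}.

\subsection{Notation}
We write $x\cdot y$ for the inner product, $\jb{x}\df(1+\abs{x}^2)^{1/2}$, and
$e\df(1,\dotsc,1)$.
The open ball with center $x$ and radius $r$ is $B_r(x)$, and $B_r\df B_r(0)$.
The letters $C$ and $c$ stand for positive constants that may change from line
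to line, and $f\asymp g$ means $cg\le f\le Cg$.
A function of $x$, or of $(x,u)$, is \emph{coercive} if it tends to $\infty$ as
$\abs{x}\to\infty$, uniformly in $u$.
We write $f\in\sorder(g)$ if $f/g\to0$ as $\abs{x}\to\infty$.
Sobolev spaces are denoted by $\Sob^{2,p}$.
If $q$ is defined on $[0,\infty)$ and $x\in\Rd$, then $q(x)$ means $q(\abs{x})$.

\section{The model and assumptions}\label{S2}

The state process in $\Rd$, $d\ge1$, solves
\begin{equation*}
\D X_t\,=\,b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t+\D L_t\,.
\end{equation*}
Here $W$ is a Wiener process, and $L$ is an independent compound Poisson process
whose L\'evy measure $\nu$ has total mass $\bm\nu\in[0,\infty)$ and a finite
second moment.
We do not compensate $L$; a compensator only adds a constant to $b$.
The control $U$ is nonanticipative, with values in a compact metric space
$(\Act,\mathsf d)$.
The drift $b$ and the running cost $\rc\ge0$ are continuous on $\Rd\times\Act$
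and locally Lipschitz in $x$ uniformly in $u$, and $\abs{b(x,u)}\le C\jb{x}$.
The matrix $\sigma$ is bounded and Lipschitz, and
$a\df\frac12\sigma\sigma^{\mathsf T}$ is uniformly positive definite.
These conditions are in force everywhere below.

The generator is $\Ag_u=\Lg_u+\cI$, where
\begin{equation*}
\Lg_uf\df a^{ij}\partial_{ij}f+b(\cdot,u)\cdot\nabla f-\bm\nu f\,,\qquad
\cI f(x)\df\int_\Rd f(x+z)\,\nu(\D z)\,.
\end{equation*}
We let $\Dom$ be the set of functions $f$ which are in $\Sob^{2,p}_\loc(\Rd)$ for
all $p<\infty$ and for which $\cI\abs{f}$ is locally bounded.
The It\^o formula applies to such functions up to the exit time from a ball
\cite[Section~2]{APZ}.

\subsection{The ergodic control problem}
For a stationary Markov control $v$, possibly relaxed, we write $b_v$, $\rc_v$,
$\Lg_v$ and $\Ag_v$ for the corresponding closed loop quantities.
We call $v$ \emph{stable} if the process is positive recurrent under $v$.
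It then has an invariant law $\mu_v$ and an ergodic occupation measure
$\pi_v(\D x,\D u)=\mu_v(\D x)v(\D u\,|\,x)$.
The set of these measures is $\eom$.
The following two hypotheses are those of \cite{APZ}.

\begin{assumption}\label{A1}
There are an open set $\cK$ on which $\rc$ is coercive, a ball $\sB_\circ$, and
nonnegative coercive functions $\Vo\in C^2(\Rd)$ and $F\in C(\Rd\times\Act)$ with
\begin{equation*}
\Ag_u\Vo\le\Ind_{\sB_\circ}-F\ \text{ on }\cK^c\times\Act\,,\qquad
\Ag_u\Vo\le\Ind_{\sB_\circ}+\rc\ \text{ on }\cK\times\Act\,.
\end{equation*}
\end{assumption}

\begin{assumption}\label{A2}
There are a stable control $\hat v$, a constant $\hat\kappa$, and a nonnegative
coercive $\sV\in C^2(\Rd)$ with
$\Ag_{\hat v}\sV\le\hat\kappa\Ind_{\sB_\circ}-\rc_{\hat v}$.
\end{assumption}

The ball $\sB_\circ$ can be enlarged at will, and $\Vo,\sV\in\Dom$.
The function $G\df\rc\Ind_\cK+F\Ind_{\cK^c}$ is coercive, and
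\begin{equation}\label{EG}
\Ag_u\Vo\le1+2\rc-G\,,\qquad
\Ag_{\hat v}(\Vo+3\sV)+\rc_{\hat v}\le C-G_{\hat v}\,.
\end{equation}
Under these hypotheses, the least long run average expected cost is
$\varrho_*=\min_{\pi\in\eom}\pi(\rc)$ \cite[Theorem~4.1]{APZ}.

\begin{definition}
A \emph{solution pair} is a pair $(V,\varrho)\in\Dom\times\RR$ such that
\begin{equation}\label{EHJB}
\min_{u\in\Act}\,\bigl[\Ag_uV(x)+\rc(x,u)\bigr]=\varrho
\quad\text{a.e.\ in }\Rd\,.
\end{equation}
We denote by $\Sp$ the set of $\varrho$ for which there is a solution pair with
$V^-\in\sorder(\Vo)$.
\end{definition}

A \emph{penalty} is a bounded continuous function $\phi\ge0$ on $\Rd\times\Act$
which is locally Lipschitz in $x$, uniformly in $u$.
By \eqref{EG}, the cost $\rc+\phi$ again satisfies Assumptions~\ref{A1}
and~\ref{A2}.
Let $\varrho[\phi]\df\min_{\pi\in\eom}\pi(\rc+\phi)$.
We use the following known facts.

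\begin{theorem}[\cite{APZ}]\label{Tknown}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}[\upshape(a)]
\item
The sets $\eom_c\df\{\pi\in\eom\colon\pi(\rc)\le c\}$ are compact.
Each $\mu_v$ is equivalent to Lebesgue measure.
\item
For each penalty $\phi$ there is $V^\phi\in\Dom$ with $(V^\phi)^-\in\sorder(\Vo)$
and $\min_u[\Ag_uV^\phi+\rc+\phi]=\varrho[\phi]$ a.e.
If Assumption~\ref{A2} holds for the cost $\rc+\phi$ with a function $\sV'$ and
a ball $B_r\supset\sB_\circ$, then
\begin{equation}\label{Eup}
V^\phi\le\sup_{B_r}V^\phi+\Vo+3\sV'\quad\text{on }\Rd\,.
\end{equation}
\item
Let $V_*\df V^0$.
If $(V,\varrho)$ is a solution pair with $V^-\in\sorder(\Vo)$ and
$\varrho\le\varrho_*$, then $\varrho=\varrho_*$ and $V-V_*$ is constant.
\end{enumerate}
\end{theorem}

For (a), see Section~4 and the proof of Theorem~5.1 in \cite{APZ}, and also
\cite[Theorem~2.5]{ACPZ}.
The bound \eqref{Eup} is the vanishing discount limit of the upper bound in
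\cite[Lemma~5.1]{APZ}, whose proof allows any ball that contains the balls of the
two assumptions.
The rest is \cite[Theorem~5.2]{APZ}.
In particular, $\min\Sp=\varrho_*$.

\subsection{Dissipative controls and tails}
A stationary Markov control $v$ is \emph{dissipative} if
$x\cdot b_v(x)\le C-c\abs{x}^2$ on $\Rd$.
Let $s\ge1$ and $\int\abs{z}^s\nu(\D z)<\infty$.
Since $\abs{\jb{x+z}^s-\jb{x}^s}\le s\abs{z}(\jb{x}+\abs{z})^{s-1}$, a dissipative
control satisfies
\begin{equation}\label{ELyap}
\Ag_v\jb{x}^s\le C-c\jb{x}^s\,.
\end{equation}
Hence it is stable, and $\mu_v(\abs{x}^s)<\infty$.
For an arbitrary $v$, Gronwall's inequality gives
\begin{equation}\label{Emom}
\Exp^v_x\Bigl[\sup_{t\le T}\jb{X_t}^s\Bigr]\le C_T\jb{x}^s\,.
\end{equation}

\begin{assumption}\label{A3}
There are a locally Lipschitz dissipative control $\tilde v\colon\Rd\to\Act$ and
a number $m\ge1$ such that $\rc_{\tilde v}\le C\jb{x}^m$ and
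$\int\abs{z}^m\nu(\D z)<\infty$.
\end{assumption}

By \eqref{ELyap}, this implies Assumption~\ref{A2} with $\hat v=\tilde v$ and
$\sV=C\jb{x}^m$.
Every control that agrees with $\tilde v$ outside a ball is dissipative and has
finite cost.
As in \cite[Section~7]{APZ}, we consider the truncated values and their monotone
limit,
\begin{equation*}
\varrho^R\df\inf\bigl\{\pi_v(\rc)\colon v=\tilde v\text{ on }B_R^c\bigr\}\,,
\qquad\hat\varrho\df\lim_{R\to\infty}\varrho^R\,\in\,[\varrho_*,\infty)\,.
\end{equation*}

A measurable $q\colon[0,\infty)\to(0,\infty)$ is \emph{doubling} if
$q(s)\le Cq(t)$ whenever $\frac12\le\frac{1+s}{1+t}\le2$.
In that case there is $N$ such that
\begin{equation}\label{Edoub}
q(s)\le C(1+\abs{s-t})^Nq(t)\qquad\forall\,s,t\ge0\,.
\end{equation}

\begin{definition}\label{Dtail}
A nonincreasing function $j\colon[0,\infty)\to[0,\infty)$ is a \emph{profile} of
$\nu$ if, for some $r_\nu>0$, the restriction of $\nu$ to $\{\abs{z}>r_\nu\}$ has
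a density $k(z)\asymp j(z)$.
We say that $\nu$ is \emph{heavy tailed} if it has a profile of one of the
following types.
\begin{enumerate}
\item[(H1)] $j$ is doubling.
\item[(H2)] $j=\E^{-\varphi}$, where $\varphi\in C^2[0,\infty)$ is positive and
concave, $r\varphi'(r)\to\infty$ as $r\to\infty$, and
$r\varphi'(r)\le\gamma\varphi(r)$ for some $\gamma\in(0,1)$.
\item[(H3)] $j(r)=\E^{-\lambda r}q(r)$, where $\lambda>0$, $q$ is doubling, and
$\int_1^\infty r^{(d-3)/2}q(r)\,\D r<\infty$.
\end{enumerate}
We say that $\nu$ is \emph{light tailed} if it has a profile of one of the
following types.
\begin{enumerate}
\item[(L1)] $j(r)=\E^{-\lambda r}q(r)$, where $\lambda>0$, $q$ is doubling, and
$\int_1^\infty r^{(d-3)/2}q(r)\,\D r=\infty$.
\item[(L2)] For every $\epsilon>0$, we have $j(r+1)\le\epsilon j(r)$ for all large
$r$.
\end{enumerate}
\end{definition}

No condition is placed on the restriction $\nu_0$ of $\nu$ to
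$\{\abs{z}\le r_\nu\}$, and $k$ is only measurable.
Every compactly supported $\nu$, including $\nu=0$, is of type (L2) with $j=0$.

\section{Examples}\label{S3}

\begin{example}\label{Exker}
Power tails are of type (H1), and lognormal tails are of type (H2).
Let $k(z)\asymp\abs{z}^{-p}\E^{-\lambda\abs{z}^\gamma}$ for large $\abs{z}$, with
$\lambda,\gamma>0$ and $p\in\RR$, and let $r_1$ be large.
If $\gamma<1$, then (H2) holds with
$\varphi(r)=\lambda(r+r_1)^\gamma+p\log(r+r_1)$ and any fixed exponent in
$(\gamma,1)$.
If $\gamma>1$, then (L2) holds.
If $\gamma=1$, take $q(r)=(r+r_1)^{-p}$; then (H3) holds for $p>\frac{d-1}2$, and
(L1) holds for $p\le\frac{d-1}2$.
This proves the classification \eqref{Ethr}.
On the line, for instance, symmetric jumps whose sizes have a gamma law are heavy
tailed exactly when the shape parameter is less than $1$.
\end{example}

\begin{example}\label{Exgap}
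(A model with $\hat\varrho>\varrho_*$.)
Let $d=1$, $a=1$ and $\Act=[0,1]$.
Let $\nu$ be symmetric, with finite second and fourth moments $s_2$ and $s_4$.
Set $\kappa\df6+3s_2$, $c_\nu\df4+2s_2+s_4$, and
\begin{equation*}
b(x,u)\df-\frac{\kappa x}{2(1+x^2)}-ux\,,\qquad \rc(x,u)\df4ux^2(1+x^2)\,.
\end{equation*}
Taylor's formula gives $\Ag_u\jb{x}^3\le C-\frac\kappa2\abs{x}$ for all $u$.
So Assumption~\ref{A1} holds with $\cK$ bounded and $\Vo=c\jb{x}^3$, and the
action $u=0$ shows that $\varrho_*=0$.
Assumption~\ref{A3} holds with $\tilde v\equiv1$ and $m=4$.
For $h(x)\df x^4+2x^2$ we compute
\begin{equation*}
\Ag_uh(x)+\rc(x,u)=c_\nu\qquad\forall\,(x,u)\,.
\end{equation*}
If $\mu_v(x^4)<\infty$, then $\mu_v(\Ag_vh)=0$ by stationarity and \eqref{Emom},
so that $\pi_v(\rc)=c_\nu$.
Therefore $\hat\varrho=c_\nu$.
For every $t\le1$, $(th,tc_\nu)$ is a solution pair.
If $\nu$ is heavy tailed, then Theorem~\ref{Theavy} gives $\Sp=[0,c_\nu]$.
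The pairs with $t<0$ show that stability under all controls does not allow one to
drop the condition on $V^-$.
\end{example}

\begin{example}\label{ExV}
(The `V' network.)
Let $d\ge2$, $\Act=\{u\in\RR_+^d\colon e\cdot u=1\}$, and
\begin{equation*}
b(x,u)=\ell-M\bigl(x-(e\cdot x)^+u\bigr)-(e\cdot x)^+\varGamma u\,.
\end{equation*}
Here $\ell\in\Rd$, the matrices $M$ and $\sigma$ are constant, diagonal and
positive definite, and $\varGamma$ is diagonal and nonnegative.
The measure $\nu$ is supported in $\RR^d_+$; in the queueing model it lives on a
ray.
Take the cost of degree $m\ge1$ that penalizes queues and idleness, and suppose
that $\varGamma_{dd}>0$ and $\int\abs{z}^m\nu(\D z)<\infty$.
Then Assumption~\ref{A1} holds, and Assumption~\ref{A2} holds for the static
priority rule $\hat v\equiv(0,\dotsc,0,1)$ \cite[Section~3]{APZ}.
\end{example}

\section{A maximum principle at infinity}\label{S4}

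We begin with an elementary fact, which is valid for every $\nu$.

\begin{lemma}\label{Lmax}
Let $v$ be a stationary Markov control, and let
$\mathcal Bf(x)\df\Lg_vf(x)+\int_{D_x}f(x+z)\,\nu(\D z)$ for some Borel sets $D_x$.
Suppose that $f\in C(\Rd)$ attains a nonnegative global maximum at $x_0$, and is
of class $\Sob^{2,p}$, $p>d$, near $x_0$.
Then there is no $\eta>0$ such that $\mathcal Bf\ge\eta$ a.e.\ near $x_0$.
\end{lemma}

\begin{proof}
We have
$\int_{D_x}f(x+z)\,\nu(\D z)-\bm\nu f(x)\le\bm\nu\bigl(f(x_0)-f(x)\bigr)$,
and the right side tends to $0$ as $x\to x_0$.
So $\mathcal Bf\ge\eta$ would give
$a^{ij}\partial_{ij}f+b_v\cdot\nabla f\ge\eta/2$ near $x_0$.
By the strong maximum principle \cite[Theorem~9.6]{GT}, $f$ would be constant
near $x_0$, which contradicts this inequality.
\end{proof}

In the rest of this section, $v$ is a dissipative control, which need only be
measurable, and we write $\Ag$ and $\Lg$ for $\Ag_v$ and $\Lg_v$.
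For $\delta\ge0$, let
\begin{equation*}
\Ag^\delta f(x)\df\Lg f(x)+\int_{\abs{z}\le r_\nu\vee\delta\abs{x}}f(x+z)\,\nu(\D z)\,,
\qquad\cJ f(x)\df\int_\Rd f(x+z)j(z)\,\D z\,.
\end{equation*}
Each of (H1)--(H3) implies that, for some $N$,
\begin{equation}\label{Ej}
j(r)\le Cj(r+1)\,,\qquad j(x)j(z)\le C\jb{x}^Nj(x+z)\,.
\end{equation}
For (H1) and (H3) this follows from \eqref{Edoub}.
For (H2) it holds because $\varphi$ is increasing, Lipschitz and subadditive.

The next lemma turns integrability of a subsolution into a pointwise bound, at
the price of a polynomial factor.

\begin{lemma}\label{Lapriori}
Let $\nu$ be heavy tailed, and let $w\in\Dom$ satisfy $\Ag w\ge0$ a.e.\ outside a
ball.
Then $\int\abs{w}j\,\D x<\infty$, and $w^++\cJ w^+\le C\jb{x}^{N_1}/j$ for some
$N_1$.
\end{lemma}

\begin{proof}
The first claim holds because $\cI\abs{w}(0)<\infty$.
By \eqref{Ej}, it gives $\cJ w^+\le Ch$, where $h\df\jb{x}^N/j$.

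Fix $x$ with $\abs{x}$ large.
Put $\rho\df1/\abs{x}$ and $\tilde w(y)\df w(x+\rho y)$.
Then $\tilde\Lg\tilde w\ge-f$ in $B_1$, where $f(y)\df\rho^2\cI w^+(x+\rho y)$ and
\begin{equation*}
\tilde\Lg\df a^{ij}(x+\rho y)\partial_{ij}+\rho\,b_v(x+\rho y)\cdot\nabla
-\rho^2\bm\nu\,.
\end{equation*}
The bounds on the coefficients of $\tilde\Lg$, and the ellipticity and Lipschitz
constants of its principal part, do not depend on $x$.
Writing $\tilde\Lg$ in divergence form, we deduce from Aronson's Gaussian upper
bound \cite{Ar} that its Green function in $B_1$ is at most $C\abs{y-y'}^{1-d}$.
Thus the solution $\zeta\ge0$ of $\tilde\Lg\zeta=-f$ which vanishes on
$\partial B_1$ satisfies $\zeta(0)\le C\int_{B_1}\abs{y}^{1-d}f(y)\,\D y$.
The local maximum principle \cite[Theorem~9.20]{GT}, applied to
$\tilde w-\zeta$, gives $\tilde w(0)\le\zeta(0)+C\int_{B_1}\tilde w^+\,\D y$.
In the original variables, with $\Gamma(z)\df\abs{z}^{1-d}\Ind_{B_1}(z)$, we get
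\begin{equation*}
w(x)\le C\abs{x}^d\int\Gamma(z)\,(w^++\cI w^+)(x+z)\,\D z\,.
\end{equation*}

Let $Tf(x)\df\iint f(x+z+z')\,\Gamma(z)\,\D z\,(\delta_0+\nu_0)(\D z')$.
The part of $\cI w^+$ that comes from $\nu-\nu_0$ is at most $C\cJ w^+\le Ch$.
After enlarging $C$ to cover a bounded set of $x$, we obtain
\begin{equation*}
w^+\le C\jb{x}^d\,(Tw^++h)\quad\text{on }\Rd\,.
\end{equation*}
The kernel of $T$ has bounded support.
Hence $Th\le Ch$, and $T(\jb{\cdot}^sf)\le C_s\jb{x}^sTf$ for $f\ge0$.
Iterating, we find that $w^+\le C\jb{x}^{d(d+1)}(T^{d+1}w^++h)$.
Since $\Gamma\in L^{(d+1)/d}$, Young's inequality shows that the kernel of
$T^{d+1}$ is a bounded function with bounded support.
Therefore $T^{d+1}w^+\le C\cJ w^+\le Ch$, and the lemma follows.
\end{proof}

For exponential profiles we need to estimate the ratio \eqref{Eratio}.
Let
\begin{equation*}
\Lambda_{r,S}(y)\df\int_{r\le\abs{x}<S}\frac{j(x)\,j(y-x)}{\abs{x}\,j(y)}\,\D x\,,
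\qquad1\le r<S\le\infty\,.
\end{equation*}

\begin{lemma}\label{Lconv}
Under \textup{(H3)} we have $\lim_{r\to\infty}\sup_y\Lambda_{r,\infty}(y)=0$.
Under \textup{(L1)} we have
$\lim_{S\to\infty}\liminf_{\abs{y}\to\infty}\Lambda_{1,S}(y)=\infty$.
\end{lemma}

\begin{proof}
Write $y=\abs{y}\theta$ with $\abs\theta=1$.
The integral of $\E^{-\lambda(\abs{x}-x\cdot\theta)}$ over the sphere
$\{\abs{x}=s\}$ is comparable to $s^{(d-1)/2}$ for $s\ge1$, and is bounded for
$s\le1$.
The integrand of $\Lambda_{r,S}$ equals
\begin{equation*}
\E^{-\lambda\Delta}\,\frac{q(x)\,q(y-x)}{\abs{x}\,q(y)}\,,\qquad
\Delta\df\abs{x}+\abs{y-x}-\abs{y}\,.
\end{equation*}

Assume (H3), and split the domain into three parts.
If $\abs{x}\le2\abs{y}$ and $\abs{x}\le\abs{y-x}$, then $q(y-x)\le Cq(y)$ and
$\Delta\ge\abs{x}-x\cdot\theta$.
If $\abs{y-x}<\abs{x}\le2\abs{y}$, put $z=y-x$; then $q(x)\le Cq(y)$,
$\Delta\ge\abs{z}-z\cdot\theta$ and $\abs{x}\ge r\vee\abs{z}$.
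If $\abs{x}>2\abs{y}$, then $\Delta\ge\abs{x}$, and we use \eqref{Edoub}.
Altogether,
\begin{equation*}
\Lambda_{r,\infty}(y)\le C\int_0^\infty\frac{(1+s)^{(d-1)/2}q(s)}{r\vee s}\,\D s
+C\int_{\abs{x}\ge r}\jb{x}^{2N}\E^{-\lambda\abs{x}}\,\D x\,,
\end{equation*}
which tends to $0$ by dominated convergence.

Assume (L1), and fix $S$.
As $\abs{y}\to\infty$, we have $\Delta-(\abs{x}-x\cdot\theta)\to0$ uniformly for
$x\in B_S$, and eventually $q(y-x)\ge cq(y)$ with $c$ independent of $S$.
The lower limit is therefore at least $c\int_1^Ss^{(d-3)/2}q(s)\,\D s$.
\end{proof}

\begin{theorem}\label{TPL}
Let $\nu$ be heavy tailed and $v$ dissipative.
If $w\in\Dom$ satisfies $\Ag_vw\ge0$ a.e.\ outside a ball, then $w$ is bounded
from above.
\end{theorem}

\begin{proof}
We show that $w\le\sup_{B_r}w$ for large $r$.

\smallskip\noindent
\emph{Types \textup{(H1)} and \textup{(H2)}.}
Let $\delta\in(0,1)$.
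Since $j(x+z)\ge j(\abs{x}+\abs{z})$ and $\int w^+j\,\D x<\infty$, for large
$\abs{x}$ we have
\begin{equation}\label{Ebig}
\Ag^\delta w(x)\ge-\int_{\abs{z}>\delta\abs{x}}w^+(x+z)k(z)\,\D z
\ge-C\sup_{s\ge\delta\abs{x}}\frac{j(s)}{j(s+\abs{x})}\,.
\end{equation}
We claim that there are $\delta\in(0,1)$ and continuous coercive functions
$\Psi_0,\Psi_1,\Psi_2\ge1$, of class $C^2$ away from the origin, such that
$\Psi_0\in\sorder(\Psi_1)$, $w^+\in\sorder(\Psi_2)$, and outside some ball $B_r$
\begin{equation}\label{Ebar}
\Ag\Psi_0\le-c\Psi_0\,,\qquad\Ag\Psi_1\le-c\Psi_1\,,\qquad
\Ag^\delta\Psi_2\le0\,,\qquad\Ag^\delta w\ge-C\Psi_0\,.
\end{equation}

Under (H1), take $\Psi_0=\jb{x}$, $\Psi_1=\jb{x}^2$, $\Psi_2=\jb{x}^n$ and
$\delta=1/n$.
The first two inequalities follow from \eqref{ELyap}.
The supremum in \eqref{Ebig} is bounded because $j$ is doubling.
If $\abs{z}\le\delta\abs{x}$, then $\Psi_2(x+z)\le\E\,\Psi_2(x)$.
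Hence $\Ag^\delta\Psi_2\le(-cn+\E\bm\nu+o(1))\Psi_2$ as $\abs{x}\to\infty$, with
$c$ independent of $n$.
For large $n$ this is eventually negative, and $w^+\in\sorder(\Psi_2)$ by
Lemma~\ref{Lapriori}.

Under (H2), let $\Theta_\beta\df\E^{\beta\varphi}$ for $\beta>0$.
Note that $\varphi'$ is bounded and $\varphi''\le0$.
So dissipativity gives, for large $\abs{x}$,
\begin{equation}\label{Eloc}
\Lg\Theta_\beta/\Theta_\beta\le C_\beta-c\beta\abs{x}\varphi'(\abs{x})
\longrightarrow-\infty\,.
\end{equation}
Also $\varphi(t)/\log t\to\infty$, so that $\int\Theta_\beta\,\D\nu<\infty$ for
$\beta<1$.
For such $\beta$, subadditivity gives $\cI\Theta_\beta\le C\Theta_\beta$, and hence
$\Ag\Theta_\beta\le-\Theta_\beta$ outside a ball.
Choose $\delta$ with $\delta^{1-\gamma}=\frac14$.
The function $t^{-\gamma}\varphi(t)$ is nonincreasing.
Thus, for $0<s\le\delta t$,
\begin{equation*}
\varphi(t+s)-\varphi(t)\le s\varphi'(t)\le\frac st\,\varphi(t)
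\le\Bigl(\frac st\Bigr)^{1-\gamma}\varphi(s)\le\frac14\,\varphi(s)\,.
\end{equation*}
For large $\abs{x}$, the integral term of $\Ag^\delta\Theta_2$ is therefore at most
$\Theta_2\int\Theta_{1/2}\,\D\nu$, and \eqref{Eloc} gives
$\Ag^\delta\Theta_2\le0$.
For $s\ge\delta t$, concavity gives
\begin{equation*}
\varphi(s+t)-\varphi(s)\le\varphi(\delta t+t)-\varphi(\delta t)
\le\beta_0\varphi(t)\,,\qquad\beta_0\df(1+\delta)^\gamma-\delta^\gamma\in(0,1)\,.
\end{equation*}
So the supremum in \eqref{Ebig} is at most $\Theta_{\beta_0}(x)$.
By Lemma~\ref{Lapriori}, $w^+\in\sorder(\Theta_2)$.
The claim holds with $\Psi_0=\Theta_{\beta_0}$, $\Psi_1=\Theta_{(1+\beta_0)/2}$ and
$\Psi_2=\Theta_2$.

We now conclude from \eqref{Ebar}, taking $r$ so large that $\Ag w\ge0$ outside
$B_r$.
Since $\Ag^\delta\Psi_0\le\Ag\Psi_0$, there is a constant $C_1$ such that, for all
$\epsilon>0$, the function $f=w-C_1\Psi_0-\epsilon\Psi_2$ satisfies $f\le0$ on
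$\bar B_r$ and $\Ag^\delta f\ge1$ outside.
It tends to $-\infty$ at infinity, so $f\le0$ by Lemma~\ref{Lmax}.
Thus $w\le C_1\Psi_0$.
It follows that $f=w-\sup_{B_r}w-\epsilon\Psi_1$ also tends to $-\infty$.
This function is nonpositive on $\bar B_r$ and satisfies $\Ag f\ge c\epsilon$
outside.
Lemma~\ref{Lmax} gives $f\le0$ again, and we let $\epsilon\searrow0$.

\smallskip\noindent
\emph{Type \textup{(H3)}.}
For $y\in\Rd$, let $\Phi_y(x)\df\exp\bigl(\lambda\jb{x}+\epsilon\jb{x-y}\bigr)$.
The first and second derivatives of $\log\Phi_y$ are bounded uniformly in $y$.
Hence
\begin{equation*}
\Ag^0\Phi_y\le\Bigl(\lambda\frac{x\cdot b_v}{\jb{x}}+\epsilon\abs{b_v}+C\Bigr)\Phi_y
\le-c_1\abs{x}\Phi_y\quad\text{for }\abs{x}\ge r_1\,,
\end{equation*}
for a small fixed $\epsilon>0$, with $c_1>0$ and $r_1\ge2$ independent of $y$.
We may assume that $\Ag w\ge0$ outside $B_{r_1}$.
For $r\ge r_1$, put $w_r\df w-\sup_{B_r}w$.
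The constants below do not depend on $r$ or $y$.
Outside $B_r$ we have $\Ag^0w_r\ge-C_2\cJ w_r^+$.
By Lemma~\ref{Lapriori}, $w_r^+\in\sorder(\Phi_y)$, and the numbers
\begin{equation*}
t_y\df\sup_{\Rd}\frac{w_r^+}{\Phi_y}\,,\qquad
M_y\df\sup_{\abs{x}\ge r}\frac{\cJ w_r^+(x)}{\abs{x}\,\Phi_y(x)}
\end{equation*}
are finite.
If $t_y>0$, then $w_r-t_y\Phi_y$ attains its maximum value $0$ outside $\bar B_r$,
and in this region
$\Ag^0(w_r-t_y\Phi_y)\ge(c_1t_y-C_2M_y)\abs{x}\Phi_y$.
Lemma~\ref{Lmax} shows that $c_1t_y\le C_2M_y$, which is also true if $t_y=0$.

Let $g(x)\df\abs{x}^{-1}j(x)\,\cJ w_r^+(x)$.
We evaluate $w_r^+\le t_y\Phi_y$ at the point $y$ and use \eqref{Edoub}, to get
\begin{equation*}
w_r^+(y)j(y)\le C\sup_{\abs{x}\ge r}\E^{-\epsilon\abs{x-y}/2}g(x)
\le C\int_{\abs{x}\ge r}\E^{-\epsilon\abs{x-y}/2}g(x)\,\D x\,.
\end{equation*}
For the second inequality, note that by \eqref{Ej} the integrand changes by a
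bounded factor when $x$ moves by at most $1$, and that half of $B_1(x)$ lies
outside $B_r$.
Integrating in $y$, we obtain
\begin{equation*}
\int w_r^+j\,\D y\le C\int_{\abs{x}\ge r}g\,\D x
=C\int w_r^+\,j\,\Lambda_{r,\infty}\,\D y\,.
\end{equation*}
The left side is finite, and $C\sup\Lambda_{r,\infty}<1$ for large $r$ by
Lemma~\ref{Lconv}.
Hence $w_r^+=0$.
\end{proof}

\section{Existence of spurious solutions}\label{S5}

We raise the optimal value by a penalty, and then move the penalty to infinity.
The limit solves \eqref{EHJB} with the raised value, provided that no mass is lost
in the nonlocal term.

\begin{lemma}\label{Lpen}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\phi$ be a penalty.
Then $t\mapsto\varrho[t\phi]$ is continuous and nondecreasing on $[0,\infty)$.
As $t\to\infty$, it tends to $\inf\{\pi(\rc)\colon\pi\in\eom,\ \pi(\phi)=0\}$, where
$\inf\varnothing=\infty$.
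\end{lemma}

\begin{proof}
The map is nondecreasing and Lipschitz, and it is bounded by the stated infimum.
If its limit $c$ is finite, then the minimizers $\pi_t$ lie in $\eom_c$ and satisfy
$\pi_t(\phi)\le c/t$.
By compactness they have a limit point $\pi\in\eom_c$, and $\pi(\phi)=0$.
\end{proof}

\begin{lemma}\label{Lcomp}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
Let $\phi_n$ be penalties such that $\phi_n\to0$ uniformly on compact sets and
$\varrho[\phi_n]\to\varrho\in\RR$.
Then $\varrho\in\Sp$ in each of the following cases.
\begin{enumerate}[\upshape(i)]
\item
There are $r>0$ and a continuous $H\ge0$, with $\cI H$ locally bounded, such that
$V^{\phi_n}\le\sup_{B_r}V^{\phi_n}+H$ for all $n$.
\item
The measure $\nu$ is light tailed.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V_n=V^{\phi_n}$ and $\varrho_n=\varrho[\phi_n]$, and let $v_n$ be a
measurable minimizing selector.
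Thus
\begin{equation}\label{Elin}
\Lg_{v_n}V_n=\varrho_n-(\rc+\phi_n)_{v_n}-\cI V_n\,.
\end{equation}
Let $C_0\df1+\sup_n\varrho_n$ and $\delta\in(0,\frac12]$.
By \eqref{EG},
\begin{equation}\label{Esuper}
\Ag_{v_n}(V_n+\delta\Vo)\le C_0-\delta G_{v_n}\,.
\end{equation}
The right side is at most $-1$ outside a ball $B_{r_\delta}$ which does not depend
on $n$.
The function $V_n+\delta\Vo$ is coercive, and by Lemma~\ref{Lmax} it attains its
minimum in $\bar B_{r_\delta}$.
Hence
\begin{equation}\label{Elow}
V_n\ge\inf_{B_{r_\delta}}V_n-\delta\Vo\quad\text{on }\Rd\,.
\end{equation}
Fix $r\ge r_{1/2}$, at least as large as the radius in (i) in that case.
Normalize $V_n$ by $\inf_{B_r}V_n=0$, so that $V_n\ge-\frac12\Vo$.

It suffices to prove the following along a subsequence: $V_n$ converges to some
$V$ in $C^1_\loc$ and weakly in every $\Sob^{2,p}_\loc$, the functions
$\cI\abs{V_n}$ are locally uniformly bounded, and $\cI V_n\to\cI V$ pointwise.
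Indeed, $V\in\Dom$ then solves \eqref{EHJB}.
It also satisfies \eqref{Elow} for every $\delta$, and so $V^-\in\sorder(\Vo)$.

\smallskip\noindent
\emph{Case \textup{(i)}.}
Let $M_n\df\sup_{B_r}V_n$, so that $-\frac12\Vo\le V_n\le M_n+H$.
If $M_n$ is bounded, the required convergence follows from \eqref{Elin}, the
interior estimate \cite[Theorem~9.11]{GT}, and dominated convergence.
Suppose that $M_n\to\infty$ along a subsequence.
The same argument shows that $V_n/M_n$ has a limit point $Z\in\Dom$ with
\begin{equation*}
0\le Z\le1\,,\qquad\min_{\bar B_r}Z=0\,,\qquad\max_{\bar B_r}Z=1\,,\qquad
\min_u\Ag_uZ=0\,.
\end{equation*}
For a minimizing selector $v$ we have $\Lg_vZ=-\cI Z\le0$.
The strong maximum principle gives $Z\equiv0$, a contradiction.

\smallskip\noindent
\emph{Case \textup{(ii)}.}
Let $Z_n\df V_n+\frac12\Vo+1\ge1$.
By \eqref{Esuper},
\begin{equation}\label{EZ}
(\Lg_{v_n}-C_0)Z_n\le-\cI Z_n\le0\,.
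\end{equation}
The numbers $\inf_{B_r}Z_n$ are bounded.
By the weak Harnack inequality \cite[Theorem~8.18]{GT}, which applies because $a$
is Lipschitz, the sequence $Z_n$ is bounded in $L^{p_0}_\loc$ for some $p_0>1$.

Fix $x$, and let $\psi(y)\df1-\abs{y-x}^2$.
In $B_1(x)$ we have $(\Lg_{v_n}-C_0)\psi\ge-C_1\jb{x}$, with $C_1$ independent of
$x$ and $n$.
By \eqref{EZ} and the weak maximum principle,
$C_1\jb{x}Z_n\ge\psi\,\inf_{B_1(x)}\cI Z_n$ in $B_1(x)$.
Evaluating at $x$, and using that $j$ is nonincreasing, we obtain
\begin{equation}\label{Eone}
\int_{\abs{y-x}>r_\nu+1}Z_n(y)\,j(\abs{y-x}+1)\,\D y\le C\jb{x}Z_n(x)
\qquad\forall\,x\in\Rd\,.
\end{equation}
We claim that
\begin{equation}\label{EUI}
\lim_{S\to\infty}\,\sup_n\int_{\abs{y}>S}Z_n(y)\,j(\abs{y}-R)\,\D y=0
\qquad\forall\,R>0\,.
\end{equation}

Under (L2), integrate \eqref{Eone} over $x\in B_{R+4}$.
If $\abs{y}$ is large, then every $x$ in the unit ball centered at
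$(R+3)y/\abs{y}$ satisfies $r_\nu+2<\abs{y-x}+1\le\abs{y}-R-1$.
Hence $\sup_n\int_{\abs{y}>S_0}Z_n(y)j(\abs{y}-R-1)\,\D y<\infty$ for some $S_0$,
and (L2) gives \eqref{EUI}.

Under (L1) we have $j(s+1)\asymp j(s)$.
Integrating \eqref{Eone} over $B_1$, we see that $\sup_n\int Z_nj\,\D y<\infty$.
Next, multiply \eqref{Eone} by $j(x)/\abs{x}$ and integrate over $1\le\abs{x}<S$.
This yields
\begin{equation*}
\int_{\abs{y}>S+r_\nu+1}Z_n\,j\,\Lambda_{1,S}\,\D y\le C\int Z_nj\,\D x\le C\,,
\end{equation*}
with constants independent of $n$ and $S$.
Now \eqref{EUI} follows from Lemma~\ref{Lconv}.

By \eqref{EUI} and the bound in $L^1_\loc$, the part of $\cI Z_n$ that comes from
$\nu-\nu_0$ is locally bounded, uniformly in $n$.
For $\nu_0$ we use a bootstrap, as in \cite[Theorem~2.5]{ACPZ}.
Suppose that $V_n$ is bounded in $L^p_\loc$ for some $p>1$.
Since $\nu_0$ has compact support, Minkowski's inequality shows that $\cI V_n$ is
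bounded in $L^p_\loc$.
Then $V_n$ is bounded in $\Sob^{2,p}_\loc$ by \eqref{Elin} and
\cite[Theorem~9.11]{GT}.
Starting from $p_0$, finitely many Sobolev embeddings give a bound in
$L^\infty_\loc$, and hence in every $\Sob^{2,p}_\loc$.
So $\cI\abs{V_n}$ is locally uniformly bounded, and a subsequence of $V_n$
converges in $C^1_\loc$.
Along it, $\cI V_n\to\cI V$ by \eqref{EUI}.
\end{proof}

Below we use the cutoff functions $\chi_n(x)\df1\wedge(\abs{x}-n)^+$.

\begin{theorem}\label{Tlight}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\nu$ be light tailed.
Then $\Sp=[\varrho_*,\infty)$.
\end{theorem}

\begin{proof}
We know that $\min\Sp=\varrho_*$.
Let $\varrho>\varrho_*$.
By Theorem~\ref{Tknown}\,(a), $\pi(\chi_n)>0$ for all $\pi\in\eom$.
Lemma~\ref{Lpen} therefore provides $t_n$ with $\varrho[t_n\chi_n]=\varrho$.
Apply Lemma~\ref{Lcomp}\,(ii) with $\phi_n=t_n\chi_n$.
\end{proof}

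\section{The HJB equation with heavy tails}\label{S6}

\begin{theorem}\label{Theavy}
Let Assumptions~\ref{A1} and~\ref{A3} hold, and let $\nu$ be heavy tailed.
Then
\begin{equation*}
\Sp=[\varrho_*,\hat\varrho]\,,\qquad\text{and}\qquad
\hat\varrho=\inf\bigl\{\pi(\rc)\colon\pi\in\eom,\ \pi(\abs{x}^m)<\infty\bigr\}\,.
\end{equation*}
Moreover, if $V\in\Dom$ and $\min_u[\Ag_uV+\rc]\ge\varrho$ a.e., then
$V\le C\jb{x}^m$ and $\varrho\le\hat\varrho$.
\end{theorem}

\begin{proof}
Denote the infimum in the statement by $\check\varrho$.
The controls in the definition of $\varrho^R$ are dissipative, so
$\check\varrho\le\hat\varrho$ by \eqref{ELyap}.

Let $V\in\Dom$ satisfy $\min_u[\Ag_uV+\rc]\ge\varrho$.
For large $C_1$, the function $w=V-C_1\jb{x}^m$ satisfies
\begin{equation*}
\Ag_{\tilde v}w\ge\varrho-\rc_{\tilde v}-C_1\Ag_{\tilde v}\jb{x}^m\ge0
\end{equation*}
outside a ball.
Theorem~\ref{TPL} gives $V\le C\jb{x}^m$.

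Let $v$ be any stable control with $\mu_v(\abs{x}^m)<\infty$ and
$\pi_v(\rc)<\infty$, and let $\tau_n$ be the exit time from $B_n$.
By It\^o's formula,
\begin{equation*}
C\,\Exp_x^v\bigl[\jb{X_{T\wedge\tau_n}}^m\bigr]
+\Exp_x^v\int_0^T\rc_v(X_t)\,\D t
\ge V(x)+\varrho\,\Exp_x^v[T\wedge\tau_n]\,.
\end{equation*}
By \eqref{Emom} we may let $n\to\infty$.
We then integrate over $x\in B_R$ with respect to $\mu_v$.
Since the terms on the left are nonnegative and $\mu_v$ is invariant, we get
\begin{equation*}
C\mu_v(\jb{x}^m)+T\pi_v(\rc)\ge\int_{B_R}V\,\D\mu_v+\varrho\,T\mu_v(B_R)\,.
\end{equation*}
Divide by $T$, let $T\to\infty$, and then let $R\to\infty$.
This gives $\varrho\le\pi_v(\rc)$, and hence $\varrho\le\check\varrho$.
In particular, $\Sp\subset[\varrho_*,\check\varrho]$.

It remains to show that $[\varrho_*,\hat\varrho]\subset\Sp$, since this also forces
$\check\varrho=\hat\varrho$.
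Fix $\varrho$ in this interval, and consider the penalties
$\phi_n(x,u)\df\chi_n(x)\,\mathsf d(u,\tilde v(x))$.
If $\pi_v(\phi_n)=0$, then $v=\tilde v$ a.e.\ outside $B_n$, and so
$\pi_v(\rc)\ge\varrho^n\ge\hat\varrho$.
By Lemma~\ref{Lpen}, there are $t_n\ge0$ with $\varrho[t_n\phi_n]\to\varrho$.
The penalties vanish along $\tilde v$.
Thus Assumption~\ref{A2} holds for all the costs $\rc+t_n\phi_n$ with the same
function $C\jb{x}^m$ and the same ball.
By \eqref{Eup}, Lemma~\ref{Lcomp}\,(i) applies, and $\varrho\in\Sp$.
\end{proof}

\begin{corollary}\label{Cuniq}
Let $\nu$ be heavy tailed.
\begin{enumerate}[\upshape(a)]
\item
Let Assumptions~\ref{A1} and~\ref{A3} hold, and suppose that
$G\ge c\abs{x}^m-C$.
Then every solution pair with $V^-\in\sorder(\Vo)$ has $\varrho=\varrho_*$ and
$V-V_*$ constant.
\item
Suppose that, for some $m\ge2$, we have $\int\abs{z}^m\nu(\D z)<\infty$ and
\begin{equation*}
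x\cdot b(x,u)\le C-c\abs{x}^2\,,\qquad\rc(x,u)\le C\jb{x}^m
\qquad\forall\,(x,u)\in\Rd\times\Act\,.
\end{equation*}
Then every solution pair has $\varrho=\varrho_*$ and $V-V_*$ constant.
\end{enumerate}
If $\nu$ is light tailed instead, and the other hypotheses of \textup{(a)} or
\textup{(b)} are kept, then the corresponding conclusion is false.
\end{corollary}

\begin{proof}
(a) Let $\pi\in\eom$ be optimal.
By \eqref{EG} and It\^o's formula, $\pi(G)\le1+2\pi(\rc)$ (see also
\cite[Section~4]{APZ}).
So $\pi(\abs{x}^m)<\infty$, and Theorem~\ref{Theavy} gives $\Sp=\{\varrho_*\}$.
Now use Theorem~\ref{Tknown}\,(c).

(b) The inequality \eqref{ELyap} holds uniformly over all actions.
Hence the hypotheses of (a) are met with $\cK$ bounded, with $\Vo$ and $F$ small
multiples of $\jb{x}^m$, and with any constant $\tilde v$.
Let $(V,\varrho)$ be a solution pair, and $v$ a minimizing selector.
Then $v$ is dissipative, and
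\begin{equation*}
\Ag_v\bigl(-V-\jb{x}\bigr)=\rc_v-\varrho-\Ag_v\jb{x}\ge0
\end{equation*}
outside a ball.
By Theorem~\ref{TPL}, $V^-\le C\jb{x}$.
Thus $V^-\in\sorder(\Vo)$, and (a) applies.

The last assertion follows from Theorem~\ref{Tlight}.
\end{proof}

For densities comparable at infinity to
$\abs{z}^{-p}\E^{-\lambda\abs{z}^\gamma}$, and under the remaining hypotheses of
either part of the corollary, uniqueness therefore holds if and only if
\eqref{Ethr} does.

\section{One-sided jumps}\label{S7}

In the `V' network, the jumps can only increase the coordinates of the state.
We therefore place the penalty where $x_1$ is large and negative.
The exponential functions used below are those which appear in the martingales of
Hadjiev \cite{Ha} and Novikov \cite{No} for Ornstein--Uhlenbeck processes with
one-sided jumps.

\begin{theorem}\label{TV}
Consider the dynamics of Example~\ref{ExV}, with any running cost for which
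Assumption~\ref{A1} holds and Assumption~\ref{A2} holds with
$\hat v\equiv(0,\dotsc,0,1)$.
Then $\Sp=[\varrho_*,\infty)$.
\end{theorem}

\begin{proof}
Let $\alpha\df M_{11}$.
For $s\ge1$, define
\begin{equation*}
\psi(s)\df a^{11}s^2-\ell_1s+\int(\E^{-sz_1}-1)\,\nu(\D z)\,,\qquad
E_s(x)\df\exp\Bigl(-sx_1-\int_1^s\frac{\psi(t)}{\alpha t}\,\D t\Bigr)\,.
\end{equation*}
The integral in the exponent grows like a positive multiple of $s^2$.
Hence $E_n\to0$ locally uniformly, and
\begin{equation*}
H_n\df E_1+\int_1^nE_s\,\frac{\D s}{\alpha s}
\end{equation*}
increases to a continuous function $H_\infty$.
This limit depends only on $x_1$ and is decreasing, so
$\cI H_\infty\le\bm\nu H_\infty$.
Under $\hat v$, the first component of the drift is $\ell_1-\alpha x_1$.
Therefore
$\Ag_{\hat v}E_s=(\alpha sx_1+\psi(s))E_s=-\alpha s\,\partial_sE_s$, and
\begin{equation}\label{EHn}
\Ag_{\hat v}H_n=\bigl(\alpha x_1+\psi(1)+1\bigr)\E^{-x_1}-E_n\le C-E_n\,,
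\end{equation}
with $C$ independent of $n$.

Next we show that no control with bounded cost can avoid the penalty $E_n$.
Let $Y^x$ solve $\D Y=(\ell-MY)\,\D t+\sigma\,\D W+\D L$ with $Y_0=x$.
Put
\begin{equation*}
T_n\df\alpha^{-1}\log n\,,\qquad
A_n^x\df\{e\cdot Y^x_t<0\text{ for all }t\le T_n\}\,.
\end{equation*}
The drift equals $\ell-Mx$ on $\{e\cdot x\le0\}$.
So, under any control, the state started at $x$ coincides with $Y^x$ up to time
$T_n$ on the event $A^x_n$.
With $s_t\df\E^{\alpha t}$, we have
\begin{equation*}
\frac{E_n(Y^x_{T_n})}{E_1(x)}
=\exp\Bigl(-\int_0^{T_n}s_t\,(\ell_1\,\D t+\sigma_{11}\,\D W^1_t+\D L^1_t)
-\int_0^{T_n}\psi(s_t)\,\D t\Bigr)\,.
\end{equation*}
This is the density of an Esscher transform $\mathbb Q$.
Under $\mathbb Q$, the process $W^1$ has drift $-\sigma_{11}s_t$, and the jumps have
intensity $\E^{-s_tz_1}\nu(\D z)\,\D t$.
Thus the law of $Y^x$ under $\mathbb Q$ is obtained from its original law by
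deleting some jumps, and subtracting $\sigma_{11}^2\alpha^{-1}\sinh(\alpha t)$ from
the first coordinate.
Deleting a jump does not increase any coordinate.
For $x=-\beta e$ with $\beta>0$, it follows that
\begin{equation*}
\mathbb Q(A^x_n)\ge\Prob\bigl(e\cdot Y^0_t<\beta\E^{-\alpha t}
+\sigma_{11}^2\alpha^{-1}\sinh(\alpha t)\text{ for all }t\ge0\bigr)\,.
\end{equation*}
Almost surely, $Y^0$ is locally bounded and $\abs{Y^0_t}=O(t)$.
So we can fix $\beta\ge1$, independent of $n$, for which the right side is at least
$\frac12$.
Then $\Exp[E_n(Y^x_{T_n});A^x_n]\ge\E^\beta/2>1$.
By monotone convergence, there is a finite $K_n$ such that
\begin{equation}\label{Elower}
\Exp\bigl[(E_n\wedge K_n)(Y^x_{T_n});\,A^x_n\bigr]\ge1
\end{equation}
for $x=-\beta e$.
The left side is nonincreasing in each coordinate of $x$.
Hence \eqref{Elower} holds on the orthant
$O\df\{x\colon x_i<-\beta\text{ for all }i\}$.
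By invariance, $\mu_v(E_n\wedge K_n)\ge\mu_v(O)$ for every stable $v$.

Let $\varrho>\varrho_*$.
The map $\pi\mapsto\pi(O\times\Act)$ is positive and lower semicontinuous on the
compact set $\eom_\varrho$, so it has a lower bound $\eta>0$ there.
Let $\phi_n\df(\varrho/\eta)(E_n\wedge K_n)$.
Every $\pi\in\eom$ satisfies either $\pi(\rc)>\varrho$ or
$\pi(\phi_n)\ge\varrho$.
Thus $\varrho[\phi_n]\ge\varrho$, and $\varrho[t_n\phi_n]=\varrho$ for some
$t_n\in[0,1]$.
By \eqref{EG} and \eqref{EHn}, the function
$\sV_n'\df\Vo+3\sV+(\varrho/\eta)H_n$ satisfies
\begin{equation*}
\Ag_{\hat v}\sV'_n+\rc_{\hat v}+t_n\phi_n\le C-G_{\hat v}\,,
\end{equation*}
with $C$ independent of $n$.
So \eqref{Eup} holds for $t_n\phi_n$ with $\sV'=\sV_n'$, and with a radius that
does not depend on $n$.
Since $H_n\le H_\infty$, Lemma~\ref{Lcomp}\,(i) shows that $\varrho\in\Sp$.
\end{proof}

\end{document}
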